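# Approximating Minimum-Power Edge-Connectivity Below the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an undirected network with edge costs, each node pays for its most expensive chosen edge, and the power of a subgraph is the total paid. For the *Min-Power k-Edge-Connected Subgraph* problem on simple $n$-node graphs, the known approximation ratios are $O(k)$ and $O(\sqrt n)$. We give a randomized $O(n^{1/5}\log n)$-approximation algorithm for every $k$ and arbitrary nonnegative costs. Under the Dense versus Random hypothesis the exponent cannot go below $3-2\sqrt2\approx 0.1716$. The same ratio holds for *Min-Power Steiner Network* on simple graphs when all cut requirements are within a constant factor of each other. Both results follow from a general theorem: for any integer-valued monotone submodular function $f$ on the edge set $\mathcal E$, given by a value oracle, a min-power cover of $f$ can be approximated within $O(n^{1/5}\log(2+f(\mathcal E)))$ in randomized polynomial time.

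## 1 Introduction

### 1.1 Motivation

A wireless station that reaches one neighbor reaches all closer ones at no extra charge. A few stations can therefore support many links, so a highly edge-connected network may use much less power than its total edge cost suggests. To exploit this, an algorithm has to find small dense subgraphs.

Kortsarz, Mirrokni, Nutov and Tsanko [12] exhibit two effects of density. Their Proposition 1.7, taken from [9], says that cost can exceed power by the square root of the number of edges. Their Proposition 1.8 says that covering degree demands under a power budget is as hard as Densest $k$-Subgraph. The first effect limits algorithms that use cost as a substitute for power. The second limits all algorithms.

We ask which of the two governs min-power edge-connectivity when the requirements are large. We show that the square-root loss can be avoided, and that the dense-subgraph obstruction accounts for all but $0.03$ of the exponent we obtain.

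### 1.2 Notation and basic definitions

A *network* $\mathcal G=(V,\mathcal E;c)$ is an undirected loopless graph with nonnegative edge costs, and $n=|V|\ge2$. Parallel edges are allowed unless the graph is called simple. For $F\subseteq\mathcal E$, let $p_F(v)$ be the largest cost of an edge of $F$ at $v$, or $0$ if there is none. The *power* of $F$ is $p(F)=\sum_v p_F(v)$. Clearly $p(F\cup F')\le p(F)+p(F')$ and $p(F)\le 2c(F)$.

We write $V(F)$ for the set of ends of edges in $F$, and $F[S]$ for the edges of $F$ with both ends in $S$. The number of edges of $F$ with exactly one end in $X$ is $d_F(X)$.

A *polymatroid function* is a monotone submodular set function $f$ with $f(\emptyset)=0$. We put $f(F\mid I)=f(F\cup I)-f(I)$.

### 1.3 Problem formulation

**Min-Power Steiner Network (MPSN)**
*Instance:* A network and an integer $r(u,v)\ge0$ for each pair of nodes.
*Objective:* Minimize $p(F)$ over edge sets $F$ that contain $r(u,v)$ edge-disjoint $uv$-paths for all $u,v$.

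The case $r\equiv k$ is **Min-Power $k$-Edge-Connected Subgraph (MP$k$-ECS)**. For $\emptyset\ne X\subsetneq V$, the *cut requirement* is $R(X)=\max\{r(u,v):u\in X,\ v\notin X\}$. By Menger's theorem, $F$ is feasible exactly when $d_F(X)\ge R(X)$ for all such $X$. Let $R_{\min}$ and $R_{\max}$ be the smallest and largest cut requirements.

**Min-Power Submodular Cover (MPSC)**
*Instance:* A network and a value oracle for an integer-valued polymatroid function $f$ on $\mathcal E$.
*Objective:* Minimize $p(F)$ subject to $f(F)=f(\mathcal E)$.

Instances are assumed feasible, and $\mathsf{opt}$ is the optimal power. Our randomized algorithms always return a feasible solution in polynomial time, and meet the stated ratio with high probability.

### 1.4 Previous work

**Connectivity.** Călinescu and Wan [3] gave ratio $2k$ for MP$k$-ECS. The paper [12] improved this to $2k-1/3$ and gave ratio $4R_{\max}$ for MPSN. In terms of $n$, the best bound we know for MP$k$-ECS is the $O(\sqrt n)$ ratio of Hajiaghayi et al. [9] for simple graphs. For $k$ edge-disjoint paths between one pair of nodes in a simple graph, Nutov [15] obtained ratio $2\sqrt{2k}$ by comparing power with cost. Covering all degree demands is much easier: Belgi and Nutov [1] recently gave ratio $2$.

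**Covering and dense subgraphs.** With additive costs, submodular cover has a logarithmic ratio [17]. With power costs it contains *Smallest $m$-Edge Subgraph* (S$m$ES), which asks for the fewest nodes that induce $m$ edges. Chlamtáč, Dinitz and Krauthgamer [6] approximate S$m$ES within $n^{3-2\sqrt2+\varepsilon}$, building on the Densest $k$-Subgraph algorithm of [2]. Another special case is Min-Rep, for which Charikar, Hajiaghayi and Karloff [5] gave ratio $\tilde O(n^{1/3})$. These algorithms use the explicit form of their objectives.

### 1.5 Our contribution

**Theorem 1.1** *MPSC admits a randomized $O(n^{1/5}\log(2+f(\mathcal E)))$-approximation algorithm.*

For example, this applies to finding a min-power base of any matroid on the edges. It also applies to covering a quota $Q$ of degree demands $r(v)$, where $f(F)=\min\{Q,\sum_v\min\{d_F(v),r(v)\}\}$. That is the minimization form of the budgeted problem in [12]. Our main application is the following.

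**Theorem 1.2** *For every constant $C$, MPSN with $0<R_{\max}\le C\cdot R_{\min}$ admits a randomized $O(n^{1/5}\log(nR_{\max}))$-approximation algorithm. In particular, MP$k$-ECS admits ratio $O(n^{1/5}\log(nk))$, which is $O(n^{1/5}\log n)$ on simple graphs.*

For unrestricted requirements we do not get below the square root. We record an elementary bound, which improves on $4R_{\max}$ when the requirements are large.

**Theorem 1.3** *MPSN on simple graphs admits a $3\sqrt n$-approximation algorithm.*

Theorems 1.1, 1.2 and 1.3 are proved in Sections 2, 3 and 4.

### 1.6 Min-power versus min-cost: an example and a lower bound

Take two zero-cost cliques on $2k$ nodes each, where $k$ is a square. Join them by a unit-cost matching of size $k$ and, on other nodes, by a unit-cost copy of $K_{\sqrt k,\sqrt k}$. Either choice completes a min-cost $k$-edge-connected subgraph. Their powers are $2k$ and $2\sqrt k$, so even an exact min-cost solution can lose a factor $\Omega(\sqrt n)$.

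The same construction gives a lower bound. It is in the spirit of the Densest $k$-Subgraph reductions in [12, 13].

**Proposition 1.4** *Ratio $\rho(n)$ for MP$k$-ECS on simple graphs with costs in $\{0,1\}$ implies ratio $2\rho(4n+2)$ for S$m$ES on $n$-node graphs with $m\le n$.*

**Proof:** Take two zero-cost cliques on $2n+1$ nodes, each containing a copy of the nodes of the S$m$ES instance. For each edge $uv$ of that instance, add unit-cost edges $u'v''$ and $v'u''$ between the cliques. Set $k=2m$.

Each clique is $k$-edge-connected. So a set $S$ that induces $m$ edges gives a solution of power at most $2|S|$. Conversely, a solution of power $P$ has at least $2m$ unit-cost edges on $P$ nodes. These nodes project to at most $P$ nodes that induce at least $m$ edges. □

The Dense versus Random hypothesis [6, Hypothesis 2.3] concerns fixed $0<\beta<\alpha<1$ and $K\le\sqrt n$. It says that polynomial-time algorithms, which we allow to be randomized, cannot distinguish $G(n,n^{\alpha-1})$ from a graph containing a $K$-node subgraph of average degree $K^\beta$.

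As shown in [6, Section 2.2.1], the hypothesis excludes ratio $n^{3-2\sqrt2-\varepsilon}$ for S$m$ES, and the instances used there have $m\le n^{2-\sqrt2}$. Under this hypothesis, the optimal exponent for MP$k$-ECS on simple graphs therefore lies between $3-2\sqrt2$ and $1/5$. We leave its exact value open.

### 1.7 Techniques used

Dense-subgraph algorithms usually first bound the degrees of the input graph and then explore short walks from a guessed node [7, 2, 6]. We follow this plan. The difficulty is that, for a general submodular objective, high degree says nothing: most edges at a node may be redundant.

Our main tool, Lemma 2.3, either finds a dense set or bounds $f$ from above by a sum of edge prices plus a constant charge per node. The prices at each node have a small sum. The highly priced edges thus form a low-degree graph that contains most of any very dense solution. Balls of radius one and two in this graph suffice for the exponent $1/5$. The prices are bounded by a leave-one-out argument of the kind used in sampling lemmas [8].

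Edge-connectivity is not itself submodular in the edge set, but it can be reached by two submodular covers. The first packs spanning trees. This leaves polynomially many deficient cuts, and the second covers them. Counting near-minimum cuts is also the basis of the algorithm for uniform capacitated network design in [4].

## 2 Proof of Theorem 1.1

The main step is an approximation for a density problem without costs.

**Lemma 2.1** *Let $(V,E)$ be a simple graph, let $f$ be a polymatroid function on $E$ with $f(E)>0$, and put $g(S)=f(E[S])$. A randomized polynomial-time algorithm finds a set $S$ with $g(S)>0$ such that, with high probability,*
$$\frac{g(S)}{|S|}\ \ge\ \Omega(n^{-1/5})\cdot\max_{U\ne\emptyset}\frac{g(U)}{|U|}.$$

We first deduce Theorem 1.1 by the usual greedy argument [17]. Start with the set $I$ of zero-cost edges, and repeat the following while $f(I)<f(\mathcal E)$.

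1. Split $\mathcal E\setminus I$ into the nonempty classes $\mathcal E_i=\{e\notin I:2^{i-1}<c(e)\le2^i\}$.
2. For each class with $f(\mathcal E_i\mid I)>0$, regard each bundle of parallel edges as one edge. Apply Lemma 2.1 to $g_i(S)=f(\mathcal E_i[S]\mid I)$ to obtain a set $S_i$.
3. Choose $i$ that maximizes $g_i(S_i)/(2^i|S_i|)$, and add $\mathcal E_i[S_i]$ to $I$.

Bundling preserves monotonicity and submodularity. Each iteration adds an edge, so there are at most $|\mathcal E|$ iterations.

Consider an iteration with residual value $q=f(\mathcal E\mid I)$. Let $F^*$ be optimal and let $U_i=V(F^*\cap\mathcal E_i)$. If $v\in U_i$ then $2^i<2p_{F^*}(v)$. Summing a geometric series at each node gives
$$\sum_i2^i|U_i|\le4\,\mathsf{opt}.$$
By submodularity, $\sum_ig_i(U_i)\ge f(F^*\mid I)=q$. Hence some class has $g_i(U_i)/(2^i|U_i|)\ge q/(4\,\mathsf{opt})$.

The added edges have power at most $2^i|S_i|$. So if they increase $f(I)$ by $\Delta$, their power is $O(n^{1/5})\cdot\mathsf{opt}\cdot\Delta/q$. Since $f$ is integer-valued, the ratios $\Delta/q$ over all iterations sum to at most $1+\ln f(\mathcal E)$. This proves Theorem 1.1.

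It remains to prove Lemma 2.1. Call a nonempty set $S$ *dense* if $g(S)\ge|S|$.

**Lemma 2.2** *There is an absolute constant $b$ with the following property. If $f(e)\le1$ for every $e\in E$, then a randomized polynomial-time algorithm either returns a dense set or declares that $g(U)\le bn^{1/5}|U|$ for all $U$. The probability of a false declaration can be made exponentially small.*

To deduce Lemma 2.1, let $M=\max_ef(e)$ and $\delta_j=2^{j-1}M$. The two ends of an edge of value $M$ form a dense set for $f/\delta_0$. Run Lemma 2.2 on $f/\delta_j$ for $j=1,\dots,\lceil\log_2n\rceil$. For the last $j$ there is no dense set, since $g(S)\le M\binom{|S|}2$.

Let $j\ge0$ be the largest index for which a dense set $S$ was obtained. Then $g(S)/|S|\ge\delta_j$, while the declaration for $j+1$ gives $g(U)/|U|\le2bn^{1/5}\delta_j$ for all nonempty $U$.

The rest of this section proves Lemma 2.2, so from now on $f(e)\le1$ for all $e$.

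### 2.1 Pricing the edges

**Lemma 2.3** *Given a nonempty set $A\subseteq V$ and an integer $1\le s\le n$, a randomized polynomial-time procedure* Price$(A,s)$ *returns either a dense set or prices $\pi:E\to\mathbb R_{\ge0}$. Except with exponentially small probability, returned prices satisfy*
$$f(H)\le3s+3|V(H)|+\pi(H)\qquad\text{for all }H\subseteq E,\tag{1}$$
$$\sum_{a\in A:\ ua\in E}\pi(ua)\le\frac{4|A|}{s}\qquad\text{for all }u\in V.\tag{2}$$

**Proof:** Let $a_1,\dots,a_s$ be independent uniform nodes of $A$. For $W\subseteq V$ put
$$\Gamma(W)=\mathbb E\,g(W\cup\{a_1,\dots,a_s\}).$$
Since $0\le g\le n^2$, Hoeffding's inequality shows that the mean $\hat\Gamma(W)$ of polynomially many samples is within $1/2$ of $\Gamma(W)$, except with exponentially small probability. Each estimate is computed once, from fresh samples, and then stored. We assume that all estimates are accurate.

Start with $W=\emptyset$. While $\hat\Gamma(W)<2s$ and some node $v$ has $\hat\Gamma(W+v)\ge\hat\Gamma(W)+2$, add $v$ to $W$. At most $s$ nodes are added.

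If the loop ends with $\hat\Gamma(W)\ge2s$, one of the sampled sets has value at least $2s$ and size at most $2s$. It is dense, and we return it. Otherwise
$$\Gamma(W)\le3s,\qquad\Gamma(W+v)-\Gamma(W)\le3\quad\text{for all }v\in V.\tag{3}$$

For $S\subseteq V$ and $uv\in E$, define
$$\mu_S(uv)=f\big(uv\ \big|\ E[S+u]\cup E[S+v]\big).$$
This lies in $[0,1]$, is zero if $u\in S$ or $v\in S$, and does not increase when $S$ grows. For pairs that are not edges, put $\mu_S=0$.

Now fix the final $W$ and let $S=W\cup\{a_1,\dots,a_s\}$ be a fresh random set. Estimate each $\mathbb E\mu_S(e)$ within $1/(2s)$, and let $\pi(e)$ be the estimate plus $1/(2s)$. Then
$$\mathbb E\mu_S(e)\le\pi(e)\le\mathbb E\mu_S(e)+1/s.\tag{4}$$

*Proof of (1).* Let $T=E[S]\cup\bigcup_{v\in V(H)}E[S+v]$. Submodularity gives
$$f(H)\le f(T)+\sum_{e\in H}f(e\mid T)\le g(S)+\sum_{v\in V(H)}\big(g(S+v)-g(S)\big)+\sum_{e\in H}\mu_S(e).$$
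Take expectations and apply (3) and (4).

*Proof of (2).* Fix $u$, and let $S_i=W\cup\{a_j:j\ne i\}$. We claim that
$$\sum_{i=1}^s\mu_{S_i}(ua_i)\le g(S+u)-g(S).\tag{5}$$
If the $i$th term is nonzero, then $ua_i$ is an edge, $u\notin S$ and $a_i\notin S_i$. Hence the nonzero terms belong to distinct edges of $E[S+u]\setminus E[S]$. Since the graph is simple, the term belonging to an edge $e$ equals $f(e\mid E[S+u]-e)$.

Add the edges of $E[S+u]\setminus E[S]$ to $E[S]$ one at a time. By submodularity, adding $e$ gains at least $f(e\mid E[S+u]-e)$. The gains sum to $g(S+u)-g(S)$, which proves (5).

The node $a_i$ is independent of $S_i$, and $S_i\subseteq S$. Therefore
$$\mathbb E\mu_{S_i}(ua_i)=\frac1{|A|}\sum_{a\in A}\mathbb E\mu_{S_i}(ua)\ge\frac1{|A|}\sum_{a\in A}\mathbb E\mu_S(ua).$$
Together with (5) and (3), this gives $\sum_{a\in A}\mathbb E\mu_S(ua)\le3|A|/s$. Now (4) implies (2). □

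For $\lambda\ge1$, call an edge set $H$ *$\lambda$-independent* if $f(H')\ge|H'|/\lambda$ for every $H'\subseteq H$. Subsets of a $\lambda$-independent set are $\lambda$-independent. If Price$(A,s)$ returns prices $\pi$, define
$$L(A,s,\lambda)=\{e\in E:\pi(e)\ge1/(2\lambda)\}.$$

**Lemma 2.4** *Suppose that* Price$(A,s)$ *returns prices satisfying (1) and (2) for every $s=1,\dots,n$. Let $H$ be a nonempty $\lambda$-independent set, and let $h=|V(H)|$.*

*(i) In $L(A,s,\lambda)$, every node has at most $8\lambda|A|/s$ neighbors in $A$.*

*(ii) $|H\setminus L(A,s,\lambda)|\le6\lambda(s+h)$.*

*(iii) If every edge of $H$ has an end in $A$, then $|H|\le24\lambda\big(h+\sqrt{h|A|}\big)$.*

**Proof:** Part (i) follows from (2). For (ii), apply (1) to $H'=H\setminus L(A,s,\lambda)$:
$$|H'|/\lambda\le f(H')\le3(s+h)+|H'|/(2\lambda).$$
For (iii), take $s=\lceil\sqrt{h|A|}\,\rceil$, so that $s\le n$ and $s\le2\sqrt{h|A|}$. By (i), at most $h\cdot8\lambda|A|/s\le8\lambda\sqrt{h|A|}$ edges of $H$ lie in $L(A,s,\lambda)$. By (ii), at most $6\lambda h+12\lambda\sqrt{h|A|}$ do not. □

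### 2.2 Searching small balls

Let $\Lambda=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. The algorithm for Lemma 2.2 is as follows. It stops as soon as it obtains a dense set.

1. Test whether $V$ is dense.
2. Run Price$(V,s)$ for $s=1,\dots,n$.
3. For every $s\le n$, $\lambda\in\Lambda$, $v\in V$ and $t\in\{1,2\}$, let $A$ be the ball of radius $t$ around $v$ in the graph $L(V,s,\lambda)$ from step 2. Run Price$(A,s')$ for $s'=1,\dots,n$.
4. If no dense set was found, make the declaration.

There are polynomially many calls. Suppose that step 4 is reached and that all returned prices satisfy (1) and (2).

**Lemma 2.5** *For every $\lambda\in\Lambda$ and every $\lambda$-independent set $H$,*
$$|H|\le32\lambda\big(1+3n^{1/5}\lambda^{-1/10}\big)\,|V(H)|.$$

**Proof:** Assume $H\ne\emptyset$. Put $K=|V(H)|$ and $\sigma=\lfloor|H|/(32\lambda K)\rfloor$. It suffices to prove
$$\sigma^5\le36n/\sqrt\lambda.$$
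This holds if $\lambda\sigma^5\le n$, so assume $\lambda\sigma^5>n$. In particular $\sigma\ge1$.

Let $s=\sigma K$. As $V$ is not dense, $s\le|H|/\lambda\le g(V)<n$. Put $L=L(V,s,\lambda)$. By Lemma 2.4(i), the maximum degree of $L$ is at most
$$D=\frac{8\lambda n}{\sigma K}.$$
By Lemma 2.4(ii), $|H\setminus L|\le12\lambda\sigma K$, so $|H\cap L|\ge16\lambda\sigma K$.

Repeatedly delete from $H\cap L$ a node of degree less than $d=16\lambda\sigma$. This removes fewer than $dK$ edges, so it leaves a nonempty graph $H_0$ of minimum degree at least $d$. Thus $d\le D$, which means
$$K\le\frac n{2\sigma^2}.\tag{6}$$

Fix $v\in V(H_0)$. Let $X_t$ and $A_t$ be the balls of radius $t$ around $v$ in $H_0$ and in $L$, respectively. Then
$$X_t\subseteq A_t,\qquad|X_1|\ge d,\qquad|A_1|\le2D,\qquad|A_2|\le2D^2.$$
At least $d|X_t|/2$ edges of $H_0$ have an end in $X_t$, and all their ends lie in $X_{t+1}$. Step 3 priced both $A_1$ and $A_2$. So Lemma 2.4(iii), with $|X_{t+1}|\le K$, gives
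$$\sigma|X_t|\le3|X_{t+1}|+3\sqrt{K|A_t|}\qquad(t=1,2).\tag{7}$$

Take $t=1$. Since $n<\lambda\sigma^5$,
$$3\sqrt{K|A_1|}\le12\sqrt{\lambda n/\sigma}\le12\lambda\sigma^2.$$
The left side of (7) is at least $16\lambda\sigma^2$. Hence
$$K\ge|X_2|\ge\lambda\sigma^2.\tag{8}$$

Now take $t=2$. By (7), (6) and (8),
$$\lambda\sigma^3\le\sigma|X_2|\le3K+\frac{24\sqrt2\,\lambda n}{\sigma\sqrt K}\le\frac{3n}{2\sigma^2}+\frac{34\sqrt\lambda\,n}{\sigma^2}\le\frac{36\sqrt\lambda\,n}{\sigma^2}.$$
This is the required inequality. □

We can now verify the declaration. Fix $U\subseteq V$, order $E[U]$ as $e_1,e_2,\dots$, and put $w(e_j)=f(e_j\mid\{e_1,\dots,e_{j-1}\})$. Then $0\le w(e)\le1$ and $w(E[U])=g(U)$. Submodularity gives $f(H)\ge w(H)$ for all $H\subseteq E[U]$.

Consequently, for each $\lambda\in\Lambda$ the set
$$H_\lambda=\{e\in E[U]:1/\lambda\le w(e)<2/\lambda\}$$
is $\lambda$-independent. An edge in none of these sets has weight less than $1/n$, so such edges have total weight at most $|U|/2$. By Lemma 2.5,
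$$g(U)\le\frac{|U|}2+\sum_{\lambda\in\Lambda}\frac{2|H_\lambda|}{\lambda}\le\Big(\frac12+64|\Lambda|+192\,n^{1/5}\sum_{j\ge0}2^{-j/10}\Big)|U|=O(n^{1/5})\,|U|.$$
This proves Lemma 2.2, and with it Theorem 1.1.

## 3 Proof of Theorem 1.2

We use three standard facts, all valid for graphs with parallel edges.

(a) Every $2t$-edge-connected graph contains $t$ edge-disjoint spanning trees. This is due to Nash-Williams and Tutte; see [16, Chapter 51].

(b) The largest size of a union of $t$ forests contained in $F$ is a matroid rank function of $F$, computable in polynomial time [16, Chapters 42 and 51].

(c) For fixed $\alpha\ge1$, a connected graph has $O(n^{2\alpha})$ cuts of size at most $\alpha$ times its edge-connectivity [11]. They can be listed in polynomial time [14].

Let $F^*$ be an optimal solution, and put $t=\max\{1,\lfloor R_{\min}/2\rfloor\}$. Then $t\ge R_{\min}/3$, so $R_{\max}\le3Ct$.

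**The first cover.** Let $f_1$ be the rank function in (b). The graph $(V,F^*)$ is $R_{\min}$-edge-connected, so it contains $t$ edge-disjoint spanning trees. This follows from (a), or is immediate if $R_{\min}=1$. Thus
$$f_1(F^*)=f_1(\mathcal E)=t(n-1).$$
Theorem 1.1 gives an edge set $I$ with $f_1(I)=t(n-1)$ and
$$p(I)=O\big(n^{1/5}\log(nR_{\max})\big)\cdot\mathsf{opt}.$$
The graph $(V,I)$ contains $t$ edge-disjoint spanning trees, so it is $t$-edge-connected.

**The second cover.** Let $\mathcal D$ be the family of sets $X$ with $d_I(X)<R(X)$. Each has $d_I(X)<3Ct$. By (c), $|\mathcal D|=O(n^{6C})$ and $\mathcal D$ can be listed in polynomial time. Define
$$f_2(F)=\sum_{X\in\mathcal D}\min\big\{d_{F\setminus I}(X),\ R(X)-d_I(X)\big\}.$$
Each term is a truncated additive function of $F$. So $f_2$ is an integer-valued polymatroid function, and it can be evaluated in polynomial time.

The set $I\cup F$ is feasible exactly when $f_2(F)=f_2(\mathcal E)$. In particular, $f_2(F^*)=f_2(\mathcal E)$. Also $f_2(\mathcal E)\le|\mathcal D|R_{\max}$. Theorem 1.1 therefore gives a set $F$ such that $I\cup F$ is feasible and
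$$p(F)=O\big(n^{1/5}\log(nR_{\max})\big)\cdot\mathsf{opt}.$$
We output $I\cup F$, whose power is at most $p(I)+p(F)$.

For MP$k$-ECS we have $R_{\min}=R_{\max}=k$, and $k<n$ if the graph is simple. □

## 4 Proof of Theorem 1.3

As in [12, Section 2], we separate cheap edges from expensive ones. For each $\tau$ that is zero or an edge cost, let $I_\tau=\{e:c(e)\le\tau\}$. Make these edges free and run Jain's $2$-approximation algorithm for min-cost Steiner Network [10]. Let $F_\tau$ be the edges it selects outside $I_\tau$. Output the set $I_\tau\cup F_\tau$ of least power.

Let $F^*$ be optimal, and consider the largest candidate $\tau\le\mathsf{opt}/\sqrt n$. Then $p(I_\tau)\le n\tau\le\sqrt n\cdot\mathsf{opt}$.

Every edge of $F^*\setminus I_\tau$ costs more than $\mathsf{opt}/\sqrt n$, so these edges span at most $\sqrt n$ nodes. Since the graph is simple, each node meets at most $\sqrt n$ of them. Hence
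$$c(F^*\setminus I_\tau)\le\sum_{uv\in F^*\setminus I_\tau}\frac{p_{F^*}(u)+p_{F^*}(v)}2\le\frac{\sqrt n}2\cdot\mathsf{opt}.$$
It follows that $p(F_\tau)\le2c(F_\tau)\le4c(F^*\setminus I_\tau)\le2\sqrt n\cdot\mathsf{opt}$. The total power is at most $3\sqrt n\cdot\mathsf{opt}$. □
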